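# The Memory Threshold of Sublinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarkson, Hazan and Woodruff showed that a linear classifier for $n$ points in $\mathbb R^d$, with margin within $\varepsilon$ of the optimum, can be found in time $\tilde O(\varepsilon^{-2}(n+d))$, and that this is optimal. We determine, up to logarithmic factors, how much memory such an algorithm needs. With $\tilde O(\varepsilon^{-2})$ bits, the classifier can be computed and written out in the optimal time. With a polylogarithmic factor less, every randomized algorithm needs at least $nd$ probes, as many as the input has entries. The algorithm is a perceptron with two forms of damping, which let it operate without storing anything about a typical example. It also gives semi-streaming algorithms for classification and minimum enclosing ball that are as fast as the known algorithms with unrestricted memory.

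## 1 Introduction

To train a linear classifier is to find a hyperplane that separates $n$ labeled points of $\mathbb R^d$ with nearly the largest possible margin. Clarkson, Hazan and Woodruff [CHW] discovered that most of the input can be left unread. Their sublinear perceptron takes time $\tilde O(\varepsilon^{-2}(n+d))$, and stores a number for every example and every feature. They also gave a version that uses only $\tilde O(\varepsilon^{-2})$ bits. That version recomputes the numbers whenever it needs them, and is slower by a factor of $\varepsilon^{-2}$.

Is this slowdown necessary? And can any algorithm remain sublinear with still less memory? We show that the answer to both questions is no. As the memory passes through a polylogarithmic window around $\varepsilon^{-2}$ bits, the time needed to produce a classifier falls from at least $nd$ to the optimal $\tilde O(\varepsilon^{-2}(n+d))$. Further memory does not help in the worst case.

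Our algorithm sweeps over the examples $\tilde O(\varepsilon^{-2})$ times. Estimating one example's margin can cost $\varepsilon^{-2}$ probes, so we can afford only $\tilde O(1)$ such estimates per example, and we cannot store their results. Instead, a sweep tests whether each margin has *changed*. These tests are cheap if the path of the classifier has small quadratic variation at every time scale. The first form of damping, a variant of online gradient descent, guarantees this. We also need the tests to be rarely positive. The second form of damping makes the examples resist changes in their margins. It involves a state for every example, but only $\tilde O(\varepsilon^{-2})$ of these states ever affect the computation, and we reconstruct those on demand.

For the lower bound we hide about $\varepsilon^{-2}$ support vectors among the examples. Every good classifier is correlated with their sum. An algorithm that cannot remember where they are must search for them again after every few coordinates it writes.

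| Problem | Memory (bits) | Previous time [CHW] | Here |
|---|---|---|---|
| classification | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-4}(n+d))$ | $\tilde O(\varepsilon^{-2}(n+d))$, §2 |
| classification | $\ln(nd)\le S\le c\varepsilon^{-2}/\ln^4(nd)$ | | $\tilde\Omega(nd\,\varepsilon^{-2}/S)$, and at least $nd$, §5 |
| enclosing ball | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-3}(n+d))$ | $\tilde O(\varepsilon^{-2}n+\varepsilon^{-1}d)$, §3 |

*Figure 1. Summary of results. The upper bounds also hold in the semi-streaming model, with the pass bounds of [CHW] (§4). The lower bound assumes $n,d\ge c^{-1}\varepsilon^{-2}\ln(nd)$, and the last row assumes $n\ge1/\varepsilon$.*

The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nd/\varepsilon)$, and $\varepsilon\le1/2$ throughout.

**Formal description: classification.** The input is an $n\times d$ matrix $A$ whose rows $A_i$ lie in the Euclidean unit ball $\mathbb B$. Labels are absorbed into the signs of the rows. The margin is $\sigma=\max_{x\in\mathbb B}\min_iA_ix$. An *$\varepsilon$-approximate solution* is a vector $x\in\mathbb B$ with $\min_iA_ix\ge\sigma-\varepsilon$.

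**Formal description: memory.** We use the standard model for time–space tradeoffs. The input is read-only, and any entry can be probed in constant time. The output is write-only. Each coordinate of $x$ is written at most once, in any order, and unwritten coordinates are zero. All other storage is counted, in bits.

### 1.1 Related work

The closest work is [CHW], which builds on the sublinear algorithm of Grigoriadis and Khachiyan for zero-sum games [GK]. We use its $\ell_2$-sampling estimator, and its device of planting one coordinate in a row. Its $\Omega(\varepsilon^{-2}(n+d))$ lower bound for estimating $\sigma$, valid when $\varepsilon^{-2}$ is at most a small constant times $\min\{n,d\}$, shows that our running time is optimal up to logarithms.

Later algorithms are faster at high accuracy or on sparse data [CJST, CJJS, KOS], but read the whole input and store vectors of length $n$ or $d$. The streaming algorithms of [AKZ] use memory polynomial in $d$. We know of no earlier improvement of the small-memory running times in [CHW].

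Several of our ingredients have precedents. Sampling from differences of iterates appears in [CJST], and at several scales in [CJJS]. Interior point methods such as [BLSS] check slacks on dyadic time intervals and update only those that have changed. All of these keep a state for every row. Our potential argument starts from the usual analyses of the perceptron [Nov] and of online gradient descent [Zin].

The lower bound uses the method of Borodin and Cook [BC], which Abrahamson [Abr] applied to linear algebra. Other memory lower bounds in learning and optimization, such as [Raz, MSSV], restrict access to fresh samples or to gradients. Here the algorithm may reread any part of the data at any time.

## 2 Linear Classification in Small Memory

A *combination of length $m$* is a linear combination of $m$ rows of $A$, stored as a list of indices and coefficients. One of its entries can be computed in time $\tilde O(m)$, and its squared norm in time $\tilde O(md)$. Appendix B shows that all our numbers have $\tilde O(1)$ bits. For a sufficiently large constant $C$, put
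$$L=\lceil C\log_2(nd/\varepsilon)\rceil,\qquad R=100L,\qquad \theta=\frac{\varepsilon}{8R},\qquad \eta=\frac{\theta}{2L+2}.$$

We first solve a subproblem that controls norms only loosely. Its input is a read-only vector $b\in[-1,1]^n$, a number $D\in[\varepsilon,2R^2]$, and combinations $x_0,w$ of length at most $m$ and norm at most $R$. A *witness* is a vector $x^*$ with
$$Ax^*\ge b,\qquad \|x^*-x_0\|^2\le4D,\qquad w\cdot(x_0-x^*)\ge D.$$
An *answer* is a vector $x$ with
$$Ax\ge b-\varepsilon\mathbf 1,\qquad \|x-x_0\|^2\le R^2D,\qquad w\cdot(x_0-x)\ge D/2.$$
When $w=0$, the third condition is dropped from both definitions. Put
$$u=w/R,\qquad \rho=D/R,\qquad \kappa=\min\{1,\ D/(n\theta^2)\}.$$

### 2.1 The Damped Perceptron

**Iterates.** A *block of level $\ell$* is an integer interval $(a2^\ell,(a+1)2^\ell]$. Let $\mathcal D(t)$ be the partition of $(0,t]$ into blocks of decreasing levels given by the binary expansion of $t$. After *steps* $g_1,\dots,g_t\in\mathbb R^d$, the iterate is
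$$x_t=x_0+\sum_{I\in\mathcal D(t)}\Delta_I,\qquad \Delta_I=(1-1/L)^{\operatorname{level}(I)}\sum_{\tau\in I}g_\tau. \tag{1}$$
Without the damping factor, this would be ordinary gradient descent. We always have $t\le2^L$, so $|\mathcal D(t)|\le L$. Each step introduces one new block into $\mathcal D(t)$, and a block stays there for an interval of values of $t$.

A step is either a *row step*, which is a multiple of a row, or a *cut step* $-\rho u/4$. Thus $\Delta_I=P_I-c_Iu$, where $P_I$ is a combination of length at most $|I|$. The *pieces* of $x_t$ are $x_0$ and the vectors $P_I$ and $-c_Iu$ for $I\in\mathcal D(t)$. There are at most $2L+1$ of them.

**Estimates.** When a piece is created, we store a list of $\ell_2$-samples from it. The following standard fact is proved in Appendix A.

**Lemma 2.1.** *A list of $\tilde O(1+\|v\|^2/\theta^2)$ independent $\ell_2$-samples of $v$ determines estimates $\operatorname{est}_j(a,v)$, for $a\in\mathbb B$ and $0\le j\le2L$. Each is computable in time $\tilde O(1+4^{-j}\|v\|^2/\theta^2)$ from the list and the entries of $a$. For fixed $a$ and $j$,*
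$$\Pr\big[\,|\operatorname{est}_j(a,v)-a\cdot v|>2^j\eta\,\big]\le2^{-4L}.$$
*If $v$ is a combination of length $m'$, then $q$ samples can be drawn in time $\tilde O(m'd+q)$ and additional memory $\tilde O(q)$.*

Call a list *accurate* if all its estimates meet this error bound for $a\in\{A_1,\dots,A_n,u\}$. Every list uses fresh samples. By a union bound, all lists in a run are accurate with probability at least $1-2^{-L}$.

The *slack* of row $i$ is $z_i(t)=(A_ix_t-b_i)/\theta$. Define $\tilde z^j_i(t)$ by replacing $A_ix_t$ with the sum of $\operatorname{est}_j(A_i,v)$ over the pieces $v$ of $x_t$. With accurate lists,
$$|\tilde z_i^j(t)-z_i(t)|\le2^j.$$
In the same way, the values $\operatorname{est}_0(u,v)$ give $u\cdot(x_0-x_t)$ to within $\theta\le\rho/8$.

The *scale* of row $i$ at time $t$ is the largest $j\in\{1,\dots,2L\}$ with $\tilde z_i^j(t)\ge2^j$, or $0$ if there is none. With accurate lists, a row of scale $j$ satisfies
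$$z_i(t)\le2^{j+2},\qquad\text{and}\qquad z_i(t)\ge0\ \text{ if } j\ge1. \tag{2}$$
For $j<2L$, the first bound follows from $\tilde z_i^{j+1}(t)<2^{j+1}$. For $j=2L$, all steps below have norm at most $R$, so $|z_i(t)|\le((2^L+1)R+1)/\theta\le2^{2L}$.

**Alarms.** Each row has one *alarm* for each scale. An alarm holds a reference value $h$. When the slack moves away from $h$, the alarm fires and $h$ follows by one unit. A few randomly chosen alarms are *live*, and when they fire they also push the slack back toward $h$. We state the algorithm as though all alarms were stored.

> **Algorithm 1 (Damped Perceptron).**
> Initially $t=0$, and each alarm $(i,j)$, for $i\in[n]$ and $0\le j\le 2L$, is off and has $h_{ij}=9\cdot2^j$.
>
> In sweep $s=1,2,\dots$, *visit* the rows $i=1,\dots,n$ by executing lines 1–4 for each. Then execute lines 5–6. Write $y_i(s)$ for $\tilde z_i^0(t)$ at the start of the visit.
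>
> 1. *Flag* the visit if $s=1$, or if row $i$ was violated in sweep $s-1$, or if $|y_i(s)-y_i(s-2^\ell)|\ge6$ for some $\ell\ge0$ with $2^\ell\mid s$ and $2^\ell<s$.
> 2. If the visit is flagged, do the following. Compute the scale $j$ of the row. Declare the row *violated* if $j=0$ and $y_i(s)\le-2$. Toss a coin with heads probability $\kappa4^{-j}$. If alarm $(i,j)$ is off, turn it on, and make it live exactly when the coin shows heads.
> 3. Each alarm $(i,j')$ that is on and has $|y_i(s)-h_{ij'}|\ge3$ *fires*, with sign $e=\operatorname{sign}(h_{ij'}-y_i(s))$. Set $h_{ij'}\leftarrow h_{ij'}-e$ and turn the alarm off.
> 4. Collect the signs of the live alarms that fired, and a sign $+1$ if the row is violated. If any signs were collected, take the step $\eta cA_i$, where $c$ is their sum.
> 5. If $w\ne0$ and the estimate of $u\cdot(x_0-x_t)$ is below $5\rho/8$, take a cut step.
> 6. If this sweep took no step, stop. Return $x_t$ if $\|x_t-x_0\|^2\le R^2D$, and otherwise fail.

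A step with $c=0$ still counts as a step.

We begin with the cost of a run. Let $N$ be the number of steps and $H$ the number of heads, and let
$$Z=\sum_{\text{pieces }v\text{ created}}\big(1+\|v\|^2/\theta^2\big),\qquad W=\sum_{\text{flagged visits}}4^{-\text{scale}}.$$
There are at most $N+1\le Z$ sweeps.

**Lemma 2.2 (Cost).** *A run can be executed in memory $\tilde O(Z+H+m+\varepsilon^{-2})$ and time*
$$\tilde O\big((n+W+m)Z+Nd+(1+\varepsilon^2Z)md+\varepsilon^{-2}\big).$$

*Proof.* We keep every sample list, and a log giving each step's sweep, row, coefficient and violation bit. Binary search in the log recovers the value of $t$ at any past visit. Hence the estimates, flags and scales of row $i$ at all past visits are determined by $A_i$ and the stored data. So are its reference values, and which of its alarms are on. Given these data, the coins determine only which alarms are live.

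*Line 1.* To compute $y_i(s)-y_i(s-2^\ell)$, evaluate only the pieces that belong to exactly one of the two iterates, since the others cancel. For fixed $i$ and $\ell$, each piece is evaluated at most twice in the whole run. The total time is $\tilde O(nZ)$.

*Line 2.* Try $j=2L,2L-1,\dots$ in turn. A visit of scale $j$ takes time $\tilde O(1+4^{-j}Z)$, for a total of $\tilde O((n+W)Z)$.

*Lines 3–4.* A row that has never had heads has no live alarm, so we skip line 3 for it. At its first heads, we reconstruct its alarms by replaying its visits from sweep 1. From then on we store and update them. During and after the replay, we cache the row's estimates for the pieces at its latest visit, so that each piece is evaluated once. Each such row costs $\tilde O(Z)$ time in total and $\tilde O(1)$ bits, and there are at most $\min\{n,H\}$ of them.

*Lines 5–6.* Each piece is evaluated once against $u$, whose entries cost $\tilde O(m)$ each. The final norm costs $\tilde O((N+m)d)$.

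*Sampling.* The combinations $P_I$ have total length at most $(L+1)N$. Their lists and that of $x_0$ therefore cost $\tilde O((N+m)d+Z)$. All nonzero multiples of $u$ have the same sampling distribution. We draw their samples ahead of need, in batches of $\lceil\varepsilon^{-2}\rceil$, and use each sample once. There are $\tilde O(1+\varepsilon^2Z)$ batches, each costing $\tilde O(md+\varepsilon^{-2})$. ∎

Three lemmas will bound $N$, $Z$, $W$ and $H$. The first says that the iterates (1) satisfy the usual regret inequality, with an extra term that controls their movement. Its proof is in Appendix A.

**Lemma 2.3 (Damped gradient descent).** *Let $g_1,\dots,g_N$ be any steps, with $N\le2^L$, and let $x^*$ be any vector. Put $\Gamma_t=2g_t\cdot(x^*-x_{t-1})-\|g_t\|^2$. Let $V$ be the sum of $\|\Delta_I\|^2$ over all blocks $I\subseteq(0,N]$ of positive level. Then*
$$\sum_{t\le N}\Gamma_t+V/L\le4\|x^*-x_0\|^2.$$

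The other two lemmas assume accurate lists. Let $F_{ij}$ be the number of firings of alarm $(i,j)$, live or not, and let $F=\sum_{i,j}4^{-j}F_{ij}$.

**Lemma 2.4.** $W\le n+N+2(L+1)(F+n)$.

*Proof.* The first two reasons for flagging account for at most $n+N$ visits. For the third, fix $i,j,\ell$. Suppose that in sweeps $s<s'$, row $i$ is flagged by the test for $\ell$ and has scale $j$. Both sweeps are multiples of $2^\ell$, so $s\le s'-2^\ell$.

Alarm $(i,j)$ is on after line 2 of sweep $s$. If it did not fire in sweeps $s,\dots,s'$, all of $y_i(s),\dots,y_i(s')$ would be at distance less than $3$ from the same reference value. This contradicts $|y_i(s')-y_i(s'-2^\ell)|\ge6$.

A firing lies in at most two of the closed intervals between consecutive such sweeps. Hence there are at most $2F_{ij}+1$ such sweeps. Multiply by $4^{-j}$ and sum over $i,j,\ell$. ∎

**Lemma 2.5.** *For every alarm $(i,j)$ and every $z^*\ge0$,*
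$$\sum_{\text{firings of }(i,j)}\big(2e(z^*-z)-1\big)\ \ge\ 2F_{ij}-81\cdot4^j,$$
*where $e$ is the sign of the firing and $z$ is the slack of row $i$ at that visit.*

*Proof.* We first show that the reference value $h$ never exceeds its initial value $h_0=9\cdot2^j$. Consider a firing that increases $h$, and let $y$ be the estimated slack at the visit that last turned the alarm on. Either the firing occurs at that visit, and $h\le y-3$, or it occurs later, and $h<y+3$. By (2), $y\le2^{j+2}+1$. So the new value is at most $2^{j+2}+5\le h_0$.

At each firing, $e(h-z)\ge2$. With $h'=h-e$, this gives
$$2e(z^*-z)-1\ \ge\ 2e(z^*-h)+3\ =\ (z^*-h')^2-(z^*-h)^2+2.$$
The squares telescope to $(z^*-h_{\rm final})^2-(z^*-h_0)^2$. This is nonnegative if $z^*\ge h_0$, and at least $-h_0^2$ if $0\le z^*<h_0$. ∎

**Theorem 2.6.** *Let Algorithm 1 be stopped, with failure, when it exceeds suitable budgets of*
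$$N_0=\tilde O(D/\varepsilon^2)\text{ steps},\quad \tilde O(\varepsilon^{-2}+m)\text{ bits},\quad \tilde O\big((n+N_0+m)\varepsilon^{-2}+(N_0+m)d\big)\text{ time}.$$
*It returns a vector that is not an answer with probability at most $2^{-L}$. If a witness exists, it returns an answer with probability at least $1/2$.*

*Proof.* **Correctness.** Suppose all lists are accurate and the algorithm returns $x_t$ in sweep $s$. Fix a row $i$, and let $s_0\ge1$ be its last flagged sweep. The row was not violated then, since a violation causes a step and a flag in the next sweep. By line 2 and (2), $y_i(s_0)>-2$.

Partition $(s_0,s]$ into at most $2L$ dyadic intervals. Each was tested at its right endpoint without raising a flag, so $y_i(s)\ge-2-12L$. Sweep $s$ took no step, and therefore $A_ix_t\ge b_i-(3+12L)\theta\ge b_i-\varepsilon$. Line 6 gives the norm bound. If $w\neq0$, line 5 gives $u\cdot(x_0-x_t)\ge\rho/2$. So $x_t$ is an answer.

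**Progress.** Now let $x^*$ be a witness, and put $z_i^*=(A_ix^*-b_i)/\theta\ge0$. Ignore the budgets, but end the run after $2^L$ steps or as soon as an inaccurate list is created. Let $N_r$, $N_c$ and $N_v$ count row steps, cut steps and violations.

A cut step is taken only when the current iterate $x$ has $u\cdot(x_0-x)\le3\rho/4$. Since $u\cdot(x_0-x^*)\ge\rho$, such a step has $\Gamma_t\ge\rho^2/16$.

A row step that collects $q\le2L+2$ signs has $\|g_t\|^2\le\eta^2q^2\le\eta\theta q$. Hence
$$\Gamma_t\ge\eta\theta\sum_{\text{collected signs }e}\big(2e(z_i^*-z)-1\big).$$
A violation has $z\le-1$, so it contributes at least $1$ to this sum.

Whether an alarm is live has no effect until it fires. The steps, flags and firings therefore have the same joint distribution if liveness is decided by a fresh coin at the moment of firing. The run has bounded length. So the expected sum over live firings equals the expected sum over all firings, each weighted by $\kappa4^{-j}$. Lemma 2.5 now gives
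$$\mathbf E\sum_t\Gamma_t\ \ge\ \mathbf E\big[N_c\rho^2/16+\eta\theta(N_v+2\kappa F)\big]-81\eta\theta\kappa n(2L+1).$$
The subtracted term is at most $81\kappa n\theta^2\le81D$. The same weighting shows that $\mathbf EN_r\le\mathbf E[N_v+\kappa F]$. Combining these facts with Lemma 2.3, we obtain
$$\mathbf EX\le97D,\qquad\text{where}\quad X=V/L+N_c\rho^2/16+\eta\theta(N_r+\kappa F). \tag{3}$$

**Resources.** Since $D\ge\varepsilon$, (3) gives $\mathbf EN=\tilde O(D/\varepsilon^2)$. With Lemma 2.4, it also gives $\mathbf EH=\kappa\,\mathbf EW=\tilde O(D/\varepsilon^2)$. By Markov's inequality and a union bound, with probability at least $1/2$ all lists are accurate, $X\le970D$, and $H\le10\,\mathbf EH$. Assume these three events.

Then $N=O(L^3D/\varepsilon^2)<2^L$, so the run ends at line 6. Also $F=\tilde O(n+D/\varepsilon^2)$, and the same bound holds for $W$ by Lemma 2.4. Row steps have norm at most $\theta$, so the sum over blocks of all levels satisfies
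$$\sum_{I\subseteq(0,N]}\|\Delta_I\|^2\le V+N_r\theta^2+N_c\rho^2/16\le(2L+2)X.$$
By (1) and Cauchy–Schwarz, $\|x_N-x_0\|^2\le L(2L+2)X\le R^2D/4$. Thus line 6 returns.

It remains to bound $Z$. The cut steps have total coefficient $N_c\rho/4\le4X/\rho=O(R)$. Blocks of one level are disjoint, so $\sum_Ic_I^2=O(LR^2)$. Since $\|P_I\|\le\|\Delta_I\|+c_I$, the squared norms of all the pieces sum to $\tilde O(1)$. Hence $Z=\tilde O(\varepsilon^{-2})$, and Lemma 2.2 shows that the run stays within the budgets. ∎

A *call* will mean up to $L$ independent runs, stopping at the first that returns. Our applications make $L^{O(1)}$ calls. With probability at least $0.9$, every vector they return is an answer, and every call that has a witness returns. We assume this from now on.

### 2.2 Maximizing the Margin

**Theorem 2.7 (Main upper bound).** *There is a randomized algorithm that uses $\tilde O(\varepsilon^{-2})$ bits and $\tilde O(\varepsilon^{-2}(n+d))$ time and, with probability at least $2/3$, writes an $\varepsilon$-approximate solution and a number within $\varepsilon$ of $\sigma$.*

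*Proof.* If $n+d<\varepsilon^{-2}$, the algorithm of [CHW] already fits in the memory, and the margin of its output can be computed directly. So assume $n+d\ge\varepsilon^{-2}$.

We test a guess $\gamma\in[0,1]$ as follows, with $b=\gamma\mathbf 1$. Make a call with $x_0=w=0$ and $D=1$, and reject $\gamma$ if it fails. Otherwise we have a vector $x$ with $Ax\ge(\gamma-\varepsilon)\mathbf 1$ and $\|x\|\le R$.

Next perform up to $16R^2L$ rounds, accepting as soon as $\|x\|\le1+\varepsilon$ and rejecting if this never happens. A round makes a call with $x_0=w=x$ for each $D\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ up to $2R^2$. If all these calls fail, reject. Otherwise take the largest $D$ whose call returns a vector $x'$, and replace $x$ by
$$x+\frac{x'-x}{2R^2}.$$
By convexity this preserves $Ax\ge(\gamma-\varepsilon)\mathbf 1$. It lowers $\|x\|^2$ by at least $D/(2R^2)-D/(4R^2)=D/(4R^2)$.

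Suppose $\gamma\le\sigma$, and let $x^*\in\mathbb B$ be optimal. It is a witness for the first call. In a later round, put $E=\|x\|^2-1>2\varepsilon$ and $q=x\cdot(x-x^*)\le2R^2$. Then
$$2q=\|x\|^2-\|x^*\|^2+\|x-x^*\|^2\ge E+\|x-x^*\|^2.$$
So some $D$ on our list has $D\le q\le2D$. For this $D$, the vector $x^*$ is a witness and $D\ge E/4$. Each round therefore multiplies $E$ by at most $1-1/(16R^2)$, and $\gamma$ is accepted.

Conversely, if $\gamma$ is accepted, then $x/(1+\varepsilon)\in\mathbb B$ has margin at least $\gamma-2\varepsilon$. Binary search over the multiples of $\varepsilon$ finds an accepted $\gamma\ge\sigma-\varepsilon$. This gives the solution and the estimate to within $3\varepsilon$, and we rescale $\varepsilon$.

Each call adds $\tilde O(\varepsilon^{-2})$ rows to the combination $x$, so $m=\tilde O(\varepsilon^{-2})$ throughout. Theorem 2.6 gives the resource bounds, since $\varepsilon^{-4}\le\varepsilon^{-2}(n+d)$. Finally, the coordinates of the solution are computed and written one at a time, in time $\tilde O(md)$. ∎

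## 3 Minimum Enclosing Ball

Here the goal is to minimize $f(x)=\max_i\|x-A_i\|^2$ to within an additive $\varepsilon$. As in [CHW], the norms of the rows are given.

**Theorem 3.1.** *For $n\ge1/\varepsilon$, this can be done with probability at least $2/3$ using $\tilde O(\varepsilon^{-2})$ bits and $\tilde O(\varepsilon^{-2}n+\varepsilon^{-1}d)$ time.*

*Proof.* Write $f(x)=\|x\|^2+2\varphi(x)$, where $\varphi(x)=\max_i(\|A_i\|^2/2-A_ix)$ is convex and $1$-Lipschitz. Let $x^*$ minimize $f$, and call $f(x)-f(x^*)$ the *gap* of $x$. By strong convexity, the gap is at least $\|x-x^*\|^2$. Also $f(x)\ge f(0)+\|x\|^2-2\|x\|$. Hence the gap of $0$ is at most $1$, and $f(x)\le f(0)$ implies $\|x\|\le2$.

Start from $x=0$, and run stages $E=1/2,1/4,\dots$, ending with the first $E\le\varepsilon$. Stage $E$ reduces the gap from at most $2E$ to less than $E$. It uses Theorem 2.6 in $\mathbb R^{d+1}$, with accuracy $\varepsilon'=E/36$, rows $\frac12(A_i,1)$, and $b_i=\|A_i\|^2/4$. These constraints on a point $(x,y)$ say that $y\ge\varphi(x)$. The last coordinate is stored explicitly, and $L$ is set according to the final stage.

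Use Lemma 2.1 to compute a number $y$ within $\varepsilon'$ of $\varphi(x)$. Make a call with starting point $(x,y)$, with $w=6(x,1)$ and with $D=2E$. If the gap is in $[E,2E]$, then $(x^*,\varphi(x^*))$ is a witness. Indeed, its squared distance from $(x,y)$ is at most $2E+(\sqrt{2E}+\varepsilon')^2\le4D$, and
$$x\cdot(x-x^*)+y-\varphi(x^*)\ge E/2-\varepsilon'\ge D/6.$$
So if the call fails, the gap is below $E$, and we end the stage.

If the call returns $(x',y')$, then $\varphi(x')\le y'+2\varepsilon'$. Therefore
$$x\cdot(x-x')+\varphi(x)-\varphi(x')\ge E/6-3\varepsilon'=E/12.$$
With $\lambda=1/(24R^2)$, convexity of $\varphi$ gives
$$f(x+\lambda(x'-x))\le f(x)-\lambda E/6+2\lambda^2R^2E=f(x)-\frac{E}{288R^2}.$$
Move to this point and repeat. A stage thus makes $O(R^2)$ calls. Each has $N_0=\tilde O(1/E)$, so both $N_0$ and $m$ are $\tilde O(1/\varepsilon)$. The bounds follow from Theorem 2.6. ∎

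## 4 The Semi-Streaming Setting

Now the rows arrive in a fixed, arbitrary order in each pass. Entries of the current row can be probed in constant time, and advancing to the next row takes constant time. As in [CHW], the output is a combination of rows.

**Theorem 4.1.** *The time and memory bounds of Theorems 2.7 and 3.1 hold in this model, with $\tilde O(\varepsilon^{-2})$ and $\tilde O(\varepsilon^{-1})$ passes respectively.*

We use the sketch of Thorup and Zhang [TZ]. It estimates the squared norm of a vector under coordinate updates to within a factor $1\pm\zeta$, with failure probability $2^{-5L}$. It needs $\tilde O(\zeta^{-2})$ bits and $\tilde O(1)$ time per update.

*Proof.* The case $n+d<\varepsilon^{-2}$ of classification is immediate, since an iteration of the algorithm of [CHW] takes $O(1)$ passes when its vectors are stored.

In Algorithm 1, a visit reads only its own row, even during a replay. We access other rows only to draw samples, to find entries of $u$ at sampled columns, and to test norms. After each step we suspend the sweep, do this work in $O(L)$ extra passes, and resume at the next row. The entries of $u$ take one pass.

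To draw $q$ samples from a combination $v$, we use a batched form of multi-pass $\ell_2$-sampling (compare [MW]). Place a balanced binary tree on the columns. Give each node an independent sketch, with $\zeta=1/L$, of the restriction of $v$ to its columns. A sample walks down from the root, choosing children in proportion to their estimates.

We advance all $q$ walks by one level per pass, computing only the sketches at children of occupied nodes. There are at most $2q$ such children. Their column sets are disjoint, so each entry read updates at most one sketch. The time and memory are thus as in Lemma 2.1.

If the sketches are correct, a walk ends at column $r$ with a known probability $\pi_r\ge v(r)^2/(9\|v\|^2)$. One more pass finds $v(r)$. The estimator $a(r)v(r)/\pi_r$ is unbiased and has second moment at most $9\|v\|^2$. So Lemma 2.1 holds with a constant factor more samples, whose number can be set from the sketch at the root.

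For line 6, estimate the squared norm to within a factor $2$, and return if the estimate is at most $R^2D/2$. This is sound, and it succeeds when the squared norm is at most $R^2D/4$, as in the proof of Theorem 2.6. In Theorem 2.7, estimate $\|x\|$ to within a factor $1\pm\varepsilon$, and accept if the estimate is at most $(1+\varepsilon)^2$. This changes the final scaling and error by $O(\varepsilon)$.

A call takes $\tilde O(N_0)$ passes, and advancing through them takes time $\tilde O(nN_0)$, which is within its budget. ∎

## 5 Lower Bound

Put $\Lambda=\ln(nd)$.

**Theorem 5.1 (Main lower bound).** *There is a constant $c>0$ with the following property. Suppose that*
$$\min\{n,d\}\ge c^{-1}\varepsilon^{-2}\Lambda\qquad\text{and}\qquad\Lambda\le S\le c\,\varepsilon^{-2}/\Lambda^4.$$
*If a randomized algorithm uses $S$ bits and at most $T$ probes, and on every input writes an $\varepsilon$-approximate solution with probability at least $2/3$, then*
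$$T\ \ge\ \frac{c\,nd}{\varepsilon^2S\Lambda^3}\ \ge\ nd.$$
*This holds even if the initial contents of the memory are an arbitrary function of $A$.*

By the last sentence, even unlimited preprocessing cannot produce an $S$-bit summary from which a classifier can be written in sublinear time within that memory.

### 5.1 The Hard Instances

Let $C_0=10^7$, and let $d'$ be a perfect square in $[d/4,d/2]$. In this section, put
$$k=\Big\lfloor\frac1{256\varepsilon^2}\Big\rfloor,\quad p=\frac kn,\quad m=\lceil C_0S\Lambda\rceil,\quad \delta=\frac1{C_0\Lambda^2},\quad Q=\Big\lfloor\frac{\delta nk}6\Big\rfloor.$$
For small enough $c$, the hypotheses imply
$$m\le\frac{k}{C_0\Lambda^3},\qquad p\le\frac1{C_0\Lambda},\qquad d'\ge C_0k\Lambda. \tag{4}$$

For each row $i$, independently choose a bit $\chi_i$ with mean $p$, a uniform position $\tau_i\in[k]$, and a uniform sign vector $\xi_i\in\{\pm1\}^{d'}$. Let
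$$A_i=\tfrac12\big((1-\chi_i)e_{\tau_i},\ \xi_i/\sqrt{d'},\ 0\big),$$
where the three parts have $k$, $d'$ and $d-k-d'$ coordinates. The rows with $\chi_i=1$ are the hidden support vectors. They can be recognized only by the absence of the planted coordinate. Put $G=\sum_i\chi_i\xi_i$.

**Lemma 5.2.** *With probability at least $0.99$, the second part $x'$ of every $\varepsilon$-approximate solution satisfies $x'\cdot G\ge\sqrt{kd'}/16$.*

*Proof.* Except with probability $e^{-\Omega(k)}$, the number of hidden rows is in $[k/2,2k]$. Given such a $\chi$, the quantity $\xi_i\cdot G-\chi_id'$ is a sum of at most $2kd'$ independent signs. It exceeds $d'/2$ in absolute value with probability at most $2e^{-d'/(16k)}$. By (4), we may assume that this happens for no $i$.

Then $\|G\|^2=\sum_i\chi_i\,\xi_i\cdot G\le3kd'$. So the vector $(\mathbf 1,G/\sqrt{d'},0)/(2\sqrt k)$ lies in $\mathbb B$, and its margin is at least $1/(8\sqrt k)$. Since $\varepsilon\le1/(16\sqrt k)$, every $\varepsilon$-approximate solution has $A_ix\ge1/(16\sqrt k)$ for all $i$. Sum this over the hidden rows. ∎

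### 5.2 Probabilistic Lemmas

Put $\alpha=\sqrt{km}/200$ and $B=\sqrt{2\Lambda}$. By (4),
$$\alpha/(2B)\ge5m\Lambda. \tag{5}$$
Let $Y$ be the set of vectors in $\mathbb R^{d'}$ of norm at most $1$ that have at most $m$ nonzero entries, each a multiple of $1/(nd)$. Then $|Y|\le(d(2nd+1))^m\le e^{3m\Lambda}$.

For $y\in Y$, let $a_i(y)=\xi_i\cdot y$, and let $\bar a_i(y)$ be this number clipped to $[-B,B]$. Call $\xi$ *typical* if, for every $y\in Y$,
$$\sum_i|a_i(y)-\bar a_i(y)|\le\alpha\qquad\text{and}\qquad p\sum_i\bar a_i(y)\le\alpha.$$

**Lemma 5.3.** *With probability at least $0.99$, $\xi$ is typical.*

*Proof.* Fix $y$. The $a_i$ are independent and symmetric, and $\mathbf Ee^{\lambda a_i}\le e^{\lambda^2/2}$ for all $\lambda$. Hence
$$\mathbf Ee^{B|a_i-\bar a_i|}\le1+e^{-B^2}\,\mathbf E\big[e^{Ba_i}+e^{-Ba_i}\big]\le1+\frac2{nd}.$$
So the first condition fails with probability at most $e^{1-B\alpha}$.

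By symmetry, $\mathbf Ee^{\lambda\bar a_i}=\mathbf E\cosh(\lambda\bar a_i)\le\mathbf E\cosh(\lambda a_i)\le e^{\lambda^2/2}$. So the second condition fails with probability at most $\exp(-\alpha^2/(2p^2n))=\exp(-m/(80000p))$.

By (4) and (5), both probabilities are at most $e^{-5m\Lambda}$. Take a union bound over $Y$. ∎

The next lemma shows that a short computation cannot produce even a few useful coordinates, although it may choose which ones to produce.

**Lemma 5.4.** *Fix a typical $\xi$. Suppose a decision tree makes at most $Q$ probes and outputs a vector $y\in\mathbb R^{d'}$ with at most $m$ nonzero entries. Then*
$$\Pr_{\chi,\tau}\big[\,y\cdot G>5\alpha\|y\|\,\big]\le3e^{-4S}.$$

*Proof.* If $y\neq0$, normalize it, and round its entries toward zero to obtain a member of $Y$. Rounding changes $y\cdot G$ by at most $mn/(nd)\le\alpha$. It therefore suffices to bound $\Pr[y\cdot G>4\alpha]$ for a tree with outputs in $Y$.

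Say that row $i$ is *hit* if the tree probes the entry $(i,\tau_i)$. By typicality,
$$y\cdot G\le2\alpha+\sum_{i\text{ hit}}(\chi_i-p)\bar a_i(y)+\sum_{i\text{ not hit}}(\chi_i-p)\bar a_i(y). \tag{6}$$

*Few rows are hit.* At most $2Q/k$ rows receive more than $k/2$ probes. Consider a probe to a row that is not yet hit and has received at most $k/2$ probes. Given $\chi$, the previous answers and the previous hits, it is a hit with probability at most $2/k$. By a Chernoff bound, there are at most $4Q/k$ hits of this kind, except with probability $e^{-2Q/(3k)}$. This is at most $e^{-4S}$, since $Q/k\ge\delta k/7\ge m\Lambda/7$. Outside this event, at most $6Q/k\le\delta n$ rows are hit.

*The rows that are hit.* Condition on $\tau$. The tree now adaptively queries bits of $\chi$, learning $\chi_i$ exactly when it hits row $i$. For a fixed $y\in Y$, the terms $(\chi_i-p)\bar a_i(y)$ of the first $\lfloor\delta n\rfloor$ rows hit are martingale differences. They are bounded by $B$ and have conditional variance at most $pB^2$. By Lemma A.1 and (5), their sum exceeds $\alpha$ with probability at most
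$$\exp\Big(-\min\Big\{\frac{\alpha^2}{4\delta kB^2},\ \frac\alpha{2B}\Big\}\Big)\le e^{-5m\Lambda}.$$
A union bound over $Y$ covers the vector that the tree outputs, with failure probability at most $e^{-2m\Lambda}\le e^{-4S}$.

*The other rows.* Condition also on the leaf reached. This fixes $y$, while the bits $\chi_i$ of rows not hit remain independent with mean $p$. By Lemma A.1, the last sum in (6) exceeds $\alpha$ with probability at most
$$\exp\Big(-\min\Big\{\frac{\alpha^2}{4kB^2},\ \frac\alpha{2B}\Big\}\Big)\le e^{-4S},$$
because $\alpha^2/(4kB^2)=m/(320000\Lambda)\ge4S$. ∎

### 5.3 Proof of Theorem 5.1

Suppose $T\le Qd'/m$. Call a probe or a write an *action*. By averaging, we can fix the random bits used before each action so that the algorithm succeeds on our distribution with probability at least $2/3$.

A *state* consists of the memory contents and the number of actions so far. There are at most $2^S(T+d+1)\le e^{3S}$ states. From each state, run the algorithm until it halts, makes $Q$ probes, or writes $m$ coordinates of $x'$. This defines a decision tree of the kind in Lemma 5.4. By Lemmas 5.2 and 5.3 and a union bound over the states, with probability at least $0.9$ the conclusion of Lemma 5.2 holds and *every* one of these trees satisfies $y\cdot G\le5\alpha\|y\|$.

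Fix such an input. Whatever its initial state, the computation splits into at most $T/Q+d'/m+1\le3d'/m$ segments, each a run of one of the trees. Their outputs $y_1,y_2,\dots$ have disjoint supports and sum to $x'$. If $\|x'\|\le1$, Cauchy–Schwarz gives
$$x'\cdot G\le5\alpha\sum_r\|y_r\|\le\frac{\sqrt{km}}{40}\sqrt{\frac{3d'}m}<\frac{\sqrt{kd'}}{16}.$$
So the algorithm fails on this input. Its success probability is then at most $0.1$, a contradiction.

Therefore $T>Qd'/m=\Omega(nd\,\varepsilon^{-2}/(S\Lambda^3))$. The second inequality of the theorem follows from the upper bound on $S$. ∎

## 6 Concluding Remarks

Theorems 2.7 and 5.1 place the memory needed for sublinear-time classification at $\tilde\Theta(\varepsilon^{-2})$ bits, and show that the optimal running time is available as soon as that much memory is. We have not optimized the logarithmic factors.

The lower bound concerns producing the coordinates of a classifier. It does not apply to estimating $\sigma$ alone, or to emitting a list of weighted rows without retaining it. We leave open the memory needed for those tasks. We also do not determine the threshold for minimum enclosing ball, where we expect $1/\varepsilon$ in place of $\varepsilon^{-2}$.

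## References

[Abr] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.*, 1991.

[AKZ] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[BC] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

[BLSS] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

[CHW] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. *FOCS*, 2010. arXiv:1010.4408.

[CJJS] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

[CJST] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

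[Fre] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[GK] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

[KOS] I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[MSSV] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[MW] M. Monemizadeh, D. Woodruff. 1-pass relative-error $L_p$-sampling with applications. *SODA*, 2010.

[Nov] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[Raz] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[TZ] M. Thorup, Y. Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. *SODA*, 2004.

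[Zin] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Main Tools

**Proof of Lemma 2.3.** Append zero steps to make $2^L$ steps in all. They have $\Gamma_t=0$ and can only increase $V$. Put $\beta=1-1/L$, and define
$$\Gamma(x,v)=\|x-x^*\|^2-\|x+v-x^*\|^2=2v\cdot(x^*-x)-\|v\|^2.$$
Then
$$\Gamma(x,v+v')=\Gamma(x,v)+\Gamma(x+v,v'),\qquad \Gamma(x,\beta v)=\beta\,\Gamma(x,v)+\beta(1-\beta)\|v\|^2.$$
For a block $I=(a,a+2^\ell]$, put $\Gamma_I=\Gamma(x_a,\Delta_I)$. At level $0$ these are the numbers $\Gamma_t$.

If $\ell\ge1$, let $I'$ and $I''$ be the left and right halves of $I$. By (1), the iterate at the start of $I''$ is $x_a+\Delta_{I'}$, and $\Delta_I=\beta(\Delta_{I'}+\Delta_{I''})$. The two identities give
$$\beta^{-\ell}\Gamma_I=\beta^{-(\ell-1)}(\Gamma_{I'}+\Gamma_{I''})+\beta^{-\ell-1}\|\Delta_I\|^2/L.$$
Summing over the tree of blocks,
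$$\sum_t\Gamma_t+V/L\le\beta^{-L}\Gamma_{(0,2^L]}\le\beta^{-L}\|x_0-x^*\|^2\le4\|x_0-x^*\|^2.\qquad∎$$

**Proof of Lemma 2.1.** For $v=0$, use the estimate $0$. Otherwise a sample is a column $r$, chosen with probability $v(r)^2/\|v\|^2$ and stored with the multiplier $\|v\|^2/v(r)$. The product of $a(r)$ and the multiplier has mean $a\cdot v$ and second moment at most $\|v\|^2$.

Store $\Theta(L)$ groups of $\lceil16\|v\|^2/\eta^2\rceil$ samples each. For precision $j$, average the first $\lceil16\cdot4^{-j}\|v\|^2/\eta^2\rceil$ products in each group, and take the median of the averages. By Chebyshev's inequality, each average is within $2^j\eta/2$ of $a\cdot v$ with probability at least $3/4$. By a Chernoff bound, the median is within this distance with probability at least $1-2^{-4L}$. This leaves room to round the multipliers to multiples of $\eta/2$.

To draw $q$ samples, first compute $\|v\|^2$ column by column. Then choose $q$ uniform points of $[0,\|v\|^2)$ and sort them, remembering their original order. A second scan locates them among the partial sums of the numbers $v(r)^2$. ∎

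The following is a weak form of Freedman's inequality [Fre].

**Lemma A.1.** *Consider at most $q$ martingale differences, each bounded by $B$ in absolute value and with conditional variance at most $s$. Their sum exceeds $\alpha>0$ with probability at most $\exp(-\min\{\alpha^2/(4qs),\ \alpha/(2B)\})$.*

## Appendix B: Bounded Precision

We may assume that $1/\varepsilon$ is an integer. Truncate each entry of $A$, and each given squared norm, toward zero to a multiple of $\varepsilon/d$ when it is read. This changes both objectives by $O(\varepsilon)$ on the ball of radius $2$. The proof of Theorem 3.1 does not use the fact that the given numbers are exactly the squared norms of the rows.

The coefficients of a combination are then kept exactly, over a common denominator. A call, with the update that follows it, multiplies this denominator by an integer of $O(L\log L)$ bits, and there are $L^{O(1)}$ calls. Hence coefficients, entries and squared norms have $\tilde O(1)$ bits. Sampling probabilities and coin biases are ratios of integers of that size. They can be realized by rejection sampling, whose time limit adds a negligible failure probability. The only remaining rounding is that of the multipliers, which Lemma 2.1 allows for.
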